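# A Short Proof of the Ensemble Nyström Bounds

Claude

*Autonomous unpublished manuscript*

Kernel matrices are often too large to store, and the Nyström method replaces such a matrix by a low-rank approximation built from a few of its columns. The Ensemble Nyström algorithm of Kumar, Mohri and Talwalkar [10] mixes $p$ such approximations, computed from disjoint random samples of $l$ out of $n$ columns. Their main theorem bounds the error of the mixture in the spectral and Frobenius norms.

The published proof imports four results: two matrix inequalities, an estimate for the expected error of a sampled matrix product, and a version of McDiarmid's inequality for sampling without replacement. It then treats the two norms separately.

This note gives a proof that uses none of these results. A single eigenvalue comparison handles both norms, and conditioning on the failure event gives the mean and deviation terms together. Beyond elementary linear algebra and probability, only the inequalities of Weyl and Pinsker are needed.

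The published statement requires two corrections, as we show by counterexamples. The mixture weights must be fixed before sampling, as they are in the published proof. Also, the finite-population factor cannot tend to zero as $pl\to n$ when $p\ge2$. Our theorem covers all $pl\le n$. It implies both published inequalities, with their exact constants, whenever $p=1$ or $pl\le n/2$, and it removes the rank from the additive term of the Frobenius bound. For larger $pl$, it gives them with the finite-population factor kept at least $1/2$. We do not decide whether the unmodified spectral bound holds for $n/2<pl<0.98n$. From $0.98n$ on, it is false.

Sect. 1 recalls the algorithms and the published bounds, and Sect. 2 contains the entire proof. The counterexamples are in Sect. 3. Sect. 4 summarizes, and Sect. 5 credits earlier work.

## 1 Algorithms

Let $\mathbf K\ne0$ be an $n\times n$ symmetric positive semidefinite (SPSD) matrix, with $n\ge2$. For an SPSD matrix $\mathbf M$, let $\lambda_1(\mathbf M)\ge\lambda_2(\mathbf M)\ge\cdots$ be its eigenvalues, continued by zeros. For $k\geq 1$, let $\mathbf M_k$ be its eigendecomposition truncated to the first $k$ terms. Thus
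$$\|\mathbf K-\mathbf K_k\|_2=\lambda_{k+1}(\mathbf K),\qquad \|\mathbf K-\mathbf K_k\|_F^2=\sum_{j\ge1}\lambda_{k+j}(\mathbf K)^2 .$$

Let $x_1,\dots,x_n$ be the columns of $\mathbf X=\mathbf K^{1/2}$, so that $\mathbf K_{ij}=x_i^\top x_j$ and $\mathbf K=\sum_i x_ix_i^\top$. The quantities called $\mathbf K_{\max}$ and $d^{\mathbf K}_{\max}$ in [10] are
$$\kappa=\max_i\|x_i\|^2,\qquad d=\max_{i,j}\|x_i-x_j\|.$$

### 1.1 Standard Nyström method

Given a set $S$ of $l$ indices, let $\mathbf C$ consist of the columns of $\mathbf K$ indexed by $S$, and let $\mathbf W$ be the principal submatrix on $S$. The rank-$k$ Nyström approximation is $\widetilde{\mathbf K}=\mathbf C\mathbf W_k^+\mathbf C^\top$, where $+$ denotes the pseudo-inverse.

### 1.2 Ensemble Nyström

Draw $pl\le n$ indices uniformly without replacement and split them, in the order drawn, into sets $S_1,\dots,S_p$ of size $l$. Let $\widetilde{\mathbf K}_r$ be the rank-$k$ Nyström approximation from $S_r$. For $\mu$ in the probability simplex $\Delta\subset\mathbb R^p$, put $\widetilde{\mathbf K}^{ens}=\sum_r\mu_r\widetilde{\mathbf K}_r$.

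For $\delta\in(0,1)$, Theorem 3 of [10] asserts that, with probability at least $1-\delta$,
$$\|\mathbf K-\widetilde{\mathbf K}^{ens}\|_2\le\|\mathbf K-\mathbf K_k\|_2+\frac{2n\kappa}{\sqrt l}\,T,\tag{1}$$
$$\|\mathbf K-\widetilde{\mathbf K}^{ens}\|_F\le\|\mathbf K-\mathbf K_k\|_F+\Big[\frac{64k}{l}\Big]^{1/4}n\kappa\,T^{1/2},\tag{2}$$
where, with $\mu_{\max}=\max_r\mu_r$,
$$T=1+\mu_{\max}\sqrt{p\rho\log\tfrac1\delta}\;\frac d{\sqrt\kappa},\qquad \rho=\frac{n-pl}{n-1/2}\cdot\frac1{1-1/(2\max\{pl,n-pl\})}.$$
The case $p=1$ is Theorem 2 of [10]. We call $\rho$ the *finite-population factor*, and note that $\rho\ge1-pl/n$.

## 2 Theoretical Analysis

We use two textbook inequalities.

- *Weyl:* if $\mathbf M,\mathbf M'$ are SPSD and $\mathbf M\preceq\mathbf M'+\alpha\mathbf I$ with $\alpha\ge0$, then $\lambda_j(\mathbf M)\le\lambda_j(\mathbf M')+\alpha$ for all $j$.
- *Pinsker:* probability vectors $P,U$ satisfy $\frac12\|P-U\|_1\le\sqrt{D(P\|U)/2}$, where $D(P\|U)=\sum_iP_i\log(P_i/U_i)$.

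All the probability in the proof is in the following statement.

**Theorem 1.** *Let $y_1,\dots,y_n$ be vectors with mean $\bar y$ in a Euclidean space, and let $N$ be a norm with $N(\cdot)\le\|\cdot\|$. Suppose that $\|y_i\|\le b$ and $N(y_i-y_j)\le c$ for all $i,j$. Fix $\mu\in\Delta$ and draw $S_1,\dots,S_p$ as in Sect. 1.2. Then, with probability at least $1-\delta$,*
$$\theta\sum_{r=1}^p\mu_r\,N\Big(\sum_{i\in S_r}(y_i-\bar y)\Big)\le\sqrt l\,\Big[b+c\|\mu\|_2\sqrt{\tfrac12\log\tfrac1\delta}\Big],\tag{3}$$
*where $\theta=\frac1{n-1}\sum_{j=2}^n(1-\frac1j)$.*

*Proof.* Write $S_r=\pi(I_r)$, where $\pi$ is a uniform permutation of $\{1,\dots,n\}$ and the $I_r$ are fixed disjoint sets of $l$ positions. Put $z_t=y_{\pi(t)}$. Suppose that (3) fails with probability $q>\delta$, and let $\mathrm E$ denote expectation *conditional on failure*.

Reveal the $n$ values $\pi(t)$ in any fixed order of the positions. Given the values revealed before position $t$, let $U_t$ be the uniform law on the unused indices, and let $P_t$ be the law of $\pi(t)$ conditional also on failure. Let $u_t$ and $v_t$ be the means of $y_i$ under $U_t$ and $P_t$, respectively. We bound $z_t-u_t$ by splitting it at $v_t$.

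Under $\mathrm E$, the vectors $z_t-v_t$ are martingale differences. They are therefore orthogonal, and each has second moment at most $b^2$. Hence
$$\mathrm E\,\Big\|\sum_{t\in I_r}(z_t-v_t)\Big\|\le b\sqrt l.\tag{4}$$

The vector $v_t-u_t$ is $\frac12\|P_t-U_t\|_1$ times a convex combination of differences $y_i-y_j$. By Pinsker's inequality, $N(v_t-u_t)\le c\sqrt{D(P_t\|U_t)/2}$. Every failing permutation satisfies $\prod_tP_t(\pi(t))/U_t(\pi(t))=1/q$, so taking logarithms gives $\mathrm E\sum_tD(P_t\|U_t)=\log\frac1q\le\log\frac1\delta$. By the Cauchy–Schwarz inequality,
$$\mathrm E\sum_r\mu_r\sum_{t\in I_r}N(v_t-u_t)\le c\sqrt l\,\|\mu\|_2\sqrt{\tfrac12\log\tfrac1\delta}.\tag{5}$$
Thus, for every order, $\mathrm E\sum_r\mu_rN\big(\sum_{t\in I_r}(z_t-u_t)\big)$ is at most the right side of (3).

Now hold $\pi$ fixed and average over the $n!$ orders. If $j-1$ positions follow $t$, then $z_t-u_t=\frac1j\sum_{s\text{ after }t}(z_t-z_s)$. Here $j$ is uniform on $\{1,\dots,n\}$, and given $j$ the later positions form a uniform subset of the other $n-1$. The average of $z_t-u_t$ is therefore
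$$\frac1n\sum_{j=1}^n\frac{j-1}j\cdot\frac n{n-1}(z_t-\bar y)=\theta\,(z_t-\bar y).$$
By convexity of $N$, the left side of (3) has conditional expectation at most the right side. This is impossible, since we conditioned on its being larger. ∎

We apply Theorem 1 to symmetric matrices $\mathbf M$, with the norm
$$N(\mathbf M)=\alpha_++\alpha_-,$$
where $\alpha_\pm\ge0$ are the least numbers such that $-\alpha_-\mathbf I\preceq\mathbf M\preceq\alpha_+\mathbf I$. Since $\alpha_+^2+\alpha_-^2\le\|\mathbf M\|_F^2$, we have $N(\mathbf M)\le\sqrt2\|\mathbf M\|_F$.

### 2.1 Standard Nyström method

For any one sample, a single number controls the error in both norms.

**Theorem 2.** *Let $\widetilde{\mathbf K}$ be the rank-$k$ Nyström approximation from any set $S$ of $l$ indices. Put $\mathbf B=\frac nl\sum_{i\in S}x_ix_i^\top$ and $e=\min\{N(\mathbf B-\mathbf K),\,n\kappa\}$. Then*
$$\|\mathbf K-\widetilde{\mathbf K}\|_2\le\|\mathbf K-\mathbf K_k\|_2+e,\qquad\|\mathbf K-\widetilde{\mathbf K}\|_F\le\|\mathbf K-\mathbf K_k\|_F+\sqrt{n\kappa\,e}.$$

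*Proof.* Let $\mathbf Z$ have columns $x_i$, $i\in S$, so that $\mathbf C=\mathbf X\mathbf Z$, $\mathbf W=\mathbf Z^\top\mathbf Z$ and $\mathbf B=\frac nl\mathbf Z\mathbf Z^\top$. The singular value decomposition of $\mathbf Z$ shows that $\mathbf Z\mathbf W_k^+\mathbf Z^\top$ is the orthogonal projection onto the span of the first $\min\{k,\operatorname{rank}\mathbf B\}$ eigenvectors of $\mathbf B$. Let $\mathbf Q$ be the complementary projection.

The residual $\mathbf R=\mathbf K-\widetilde{\mathbf K}=(\mathbf Q\mathbf X)^\top(\mathbf Q\mathbf X)$ is SPSD, has the same eigenvalues as $\mathbf Q\mathbf K\mathbf Q$, and has trace at most $\operatorname{tr}\mathbf K\le n\kappa$. With $\alpha_\pm$ taken for $\mathbf B-\mathbf K$, two applications of Weyl's inequality give
$$\lambda_j(\mathbf R)\le\lambda_j(\mathbf Q\mathbf B\mathbf Q)+\alpha_-=\lambda_{k+j}(\mathbf B)+\alpha_-\le\lambda_{k+j}(\mathbf K)+\alpha_++\alpha_-.$$
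Since also $\lambda_j(\mathbf R)\le n\kappa$, we have $\lambda_j(\mathbf R)\le\lambda_{k+j}(\mathbf K)+e$ for every $j$.

The case $j=1$ is the spectral bound. Multiplying by $\lambda_j(\mathbf R)$, summing, and using Cauchy–Schwarz gives
$$\|\mathbf R\|_F^2\le\|\mathbf R\|_F\|\mathbf K-\mathbf K_k\|_F+n\kappa\,e.$$
So if $\|\mathbf R\|_F-\|\mathbf K-\mathbf K_k\|_F$ is positive, its square is at most $n\kappa e$. ∎

### 2.2 Ensemble Nyström method

**Theorem 3.** *Let $pl\le n$, fix $\mu\in\Delta$, and put*
$$\gamma=\min\Big\{\frac12,\,1-\frac ln\Big\},\qquad\varepsilon=\frac{2n\kappa}{\sqrt l}\Big[1+\|\mu\|_2\sqrt{\gamma\log\tfrac1\delta}\;\frac d{\sqrt\kappa}\Big].$$
*With probability at least $1-\delta$, both of the following hold:*
$$\|\mathbf K-\widetilde{\mathbf K}^{ens}\|_2\le\|\mathbf K-\mathbf K_k\|_2+\varepsilon,\qquad\|\mathbf K-\widetilde{\mathbf K}^{ens}\|_F\le\|\mathbf K-\mathbf K_k\|_F+\sqrt{n\kappa\,\varepsilon}.$$

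*Proof.* Let $\mathbf B_r$ and $e_r$ be the quantities of Theorem 2 for $S_r$. By the triangle inequality and concavity of the square root, it suffices to show that $\sum_r\mu_re_r\le\varepsilon$.

Take $y_i=x_ix_i^\top$, so that $\mathbf B_r-\mathbf K=\frac nl\sum_{i\in S_r}(y_i-\bar y)$. With the Euclidean norm $\sqrt2\|\cdot\|_F$, we may take $b=\sqrt2\kappa$. For $g=x_i-x_j$ and $h=x_i+x_j$, the matrix $y_i-y_j=\frac12(gh^\top+hg^\top)$ has extreme eigenvalues $\frac12(g^\top h\pm\|g\|\|h\|)$. Hence $N(y_i-y_j)=\|g\|\|h\|$, and we may take $c=2d\sqrt\kappa$.

Put $\tau=\|\mu\|_2\sqrt{\log(1/\delta)}\,d/\sqrt\kappa$. With probability at least $1-\delta$,
$$\theta\sum_r\mu_rN(\mathbf B_r-\mathbf K)\le\frac{2n\kappa}{\sqrt l}\sqrt\gamma\,(1+\tau).\tag{6}$$
For $l\le n/2$, this is Theorem 1. For $l>n/2$ we have $p=1$, and we apply Theorem 1 to the complement of $S_1$. That set has $n-l\le2\gamma l$ elements, and its centered sum differs only in sign.

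It remains to remove $\theta$. By Cauchy–Schwarz and a telescoping sum,
$$(1-\theta)^2\le\frac1{n-1}\sum_{j=2}^n\frac1{j^2-1/4}=\frac{2}{3(n+1/2)}\le\frac{2(1-\gamma)}{3l}.$$
A minimum is at most any convex combination, so $e_r\le\theta N(\mathbf B_r-\mathbf K)+(1-\theta)n\kappa$. With (6), this gives
$$\sum_r\mu_re_r\le\frac{2n\kappa}{\sqrt l}\Big[\sqrt\gamma+\sqrt{\tfrac{1-\gamma}6}+\sqrt\gamma\,\tau\Big].$$
The sum of the first two terms in brackets increases on $[0,\frac12]$, so it is at most $\frac1{\sqrt2}+\frac1{\sqrt{12}}<1$. ∎

**Corollary 1.** *Fix $\mu\in\Delta$. On the event of Theorem 3:*

1. *If $p=1$ or $pl\le n/2$, then (1) and (2) hold as published.*
2. *If $pl\le(1-\frac1{32k})n$, then (2) holds as published.*
3. *For all $pl\le n$, both hold with $\rho$ replaced by $\max\{\rho,\frac12\}$.*

*Proof.* We have $\|\mu\|_2\le\mu_{\max}\sqrt p$. Hence (1) follows whenever $\gamma\le\rho$. The square of the last term of (2) is $4\sqrt k\cdot n\kappa\cdot\frac{2n\kappa}{\sqrt l}T$, so (2) follows whenever $\gamma\le16k\rho$. Now use $\rho\ge1-pl/n$ and the definition of $\gamma$. ∎

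For uniform weights, $\|\mu\|_2=1/\sqrt p$. This is the gain over a single approximation identified in [10].

## 3 Counterexamples

This section is not needed for the proof. It shows why the published statement has to be corrected.

Let $n$ be even, $k=1$, and $\mathbf K=vv^\top$, where $v$ has $n/2$ ones followed by $n/2$ zeros. Then $\kappa=d=1$ and $\mathbf K_k=\mathbf K$. Call $S_r$ *blank* if it lies in the second half of the indices. We have $\widetilde{\mathbf K}_r=0$ for a blank sample and $\widetilde{\mathbf K}_r=\mathbf K$ otherwise. In either norm, the ensemble error is thus $n/2$ times the total weight of the blank samples.

### 3.1 Sampling almost all columns

Take $p=2$ and uniform weights. The sample $S_1$ is blank with probability at least $\binom nl^{-1}>2^{-n}$, and the error is then at least $n/4$. Put $\delta=2^{-n}$.

If $n=2l$, then $\rho=0$ and $T=1$. So (1) fails for $l>64$, and (2) fails for $l>2^{14}$. For instance, with $n=200$, (1) promises an error of at most $40$, whereas the error is $50$ with probability greater than $\delta$.

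The failure is not confined to $pl=n$. If $n\to\infty$ and $2l/n\to f\in(0,1]$, then the right side of (1), divided by $n$, tends to $2\sqrt{(1-f)(\log2)/f}$. This is less than $1/4$ for $f\ge0.98$.

The gap in the published argument is that its concentration inequality assumes a symmetric function of all $pl$ columns. The function to which it is applied can change when two columns from different samples are exchanged.

### 3.2 Choosing the weights after sampling

The wording in [10] can be read as promising one event on which the bounds hold for all $\mu\in\Delta$. This reading fails even when $pl=n/4$.

Fix $l>2^{10}$ and $\delta=1/2$, put $n=4pl$, and let $p\to\infty$. Given the earlier draws, each draw falls in the second half with probability at least $1/4$. So, with probability tending to one, at least $4^{-l}p/2$ samples are blank. Spread $\mu$ uniformly over the blank samples. The error is then $n/2$, while $\mu_{\max}\sqrt p\to0$ and $T\to1$. Both (1) and (2) fail.

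Our proof does give a substitute. Suppose that $\mu$ depends on the sample but always satisfies $\mu_{\max}\le w$. Then $\|\mu\|_2\le\sqrt w$ in (5). Applying $\sum_r\mu_ra_r\le(w\sum_ra_r^2)^{1/2}$ to the norms in (4), whose second moments are at most $lb^2$, replaces $b$ by $b\sqrt{pw}$. Choosing the worst such $\mu$ for each sample shows that Theorem 3 holds simultaneously for all $\mu\in\Delta$ with $\mu_{\max}\le w$, with
$$\varepsilon=\frac{2n\kappa}{\sqrt l}\Big[\sqrt{pw}+\sqrt{w\gamma\log\tfrac1\delta}\;\frac d{\sqrt\kappa}\Big].$$

## 4 Summary and Open Questions

The ensemble bounds rest on two facts. Each eigenvalue of a Nyström residual exceeds the corresponding optimal one by at most $N(\mathbf B-\mathbf K)$. Conditioning on an event of probability $q$ changes the successive draws by a total relative entropy of $\log(1/q)$. The first fact gives both norms at once. The second controls all $p$ samples together, with no symmetry assumption and no separate estimate of the mean.

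What is the largest $f$ such that (1) holds, for fixed weights, whenever $pl\le fn$? Our results place it between $1/2$ and $0.98$. Within that interval, the deviation term of Theorem 3 is at most $(2\rho)^{-1/2}\le5$ times the published one. It would also be useful to know whether the exponential weights of [10], which depend on the sample, satisfy a better bound than that of Sect. 3.2.

## 5 Bibliographical and Historical Remarks

Williams and Seeger [17] brought the Nyström method to kernel learning. The ensemble algorithm and its analysis are due to Kumar, Mohri and Talwalkar [9, 10, 11], and we know of no independent proof of their bounds. The projection formula in Theorem 2, and its spectral bound with $2\|\mathbf B-\mathbf K\|_2$ in place of $e$, come from Drineas and Mahoney [6], building on [5]. Our change is to keep the two ends of the spectrum of $\mathbf B-\mathbf K$ apart and to compare all eigenvalues, which makes their separate Frobenius argument unnecessary. Sharper bounds for a single approximation are known under assumptions on coherence [8] or on an eigengap [13].

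Theorem 1 combines two known ideas. Proving concentration by conditioning on an event and then using the chain rule and Pinsker's inequality is Marton's method [14]; see also Csiszár [4]. Averaging over the order of exposure is Barber's device for scalar weighted sums [1], built on a martingale of Waudby-Smith and Ramdas [16]. The averaging identity and the constant $\theta$ both appear in her paper. Lee and Kim [12] sharpened her scalar bound. Cheng and Barber [2] extended it to matrices, with a dimension factor that Theorem 1 does not have.

The concentration inequality for symmetric functions used in [10] is from [3]; see also [7]. Sambale and Sinulis [15] obtain a finite-population factor for general functions after averaging over permutations of the sample, which is consistent with Sect. 3.1.
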